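\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{M_{n,m}(\R)}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\tX}{\widetilde{\mathfrak{X}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}

\title[An affine entropy power inequality]{An affine entropy power inequality\\ in the space of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
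Let $\X$ be a random $n\times m$ matrix and $\Y$ an independent random vector in $\R^n$, both with finite entropy and finite second moment. The moment-entropy inequalities of Lutwak, Yang and Zhang, and of Langharst, bound the moments of $\X^t\Y$ from below. We bound its Shannon entropy, through the affine invariant inequality $N(\X^t\Y)\ge c_{n,m}N(\X)N(\Y)$ between entropy powers. The best constant is determined by rotationally invariant pairs, and it is positive exactly when $m<n$. For $m=n-1$ we compute it. For $m\le n-2$ it is attained, and every extremal pair is a linear image of a rotationally invariant one. For the inner product of two vectors ($m=1$, $n\ge3$) the extremal pair is unique up to the symmetries of the problem. It is not Gaussian, and we characterize it by an integral equation rather than by a closed formula.
\end{abstract}

\maketitle

\section{Introduction}
If $\mathcal X$ is a random vector with density $f_{\mathcal X}$ on a Euclidean space of dimension $d$, its Shannon entropy and its entropy power are
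\[
h(\mathcal X)=-\int f_{\mathcal X}\log f_{\mathcal X},\qquad N(\mathcal X)=e^{h(\mathcal X)/d}.
\]
We call $\mathcal X$ \emph{admissible} if it has a density, finite entropy and a finite second moment. The space $\M$ of $n\times m$ matrices is Euclidean of dimension $nm$ under the Frobenius norm $|\cdot|$. We write $\omega_d$ for the volume of the unit ball of $\R^d$, and $\sim$ for equality in law.

Three inequalities of classical information theory compare entropy with another quantity. The moment-entropy inequality compares it with a moment, and Stam's inequality with Fisher information. The entropy power inequality of Shannon and Stam \cite{Stam} compares it with the entropy of a sum. Lutwak, Yang and Zhang \cite{LYZ04}, and later Lutwak, Lv, Yang and Zhang \cite{LLYZ12}, found affine invariant forms of the first two. Their theory starts from the pairing of a space with its dual. For Shannon entropy, its basic result reads as follows; see also Nguyen \cite{Ng19}.

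\begin{thmA}[\cite{LYZ04}]
Let $p\ge1$. Among independent random vectors $\mathcal X,\Y$ in $\R^n$ with finite entropies and finite moments of order $p$, the ratio
\[
\E|\mathcal X\cdot\Y|^p\big/[N(\mathcal X)N(\Y)]^p
\]
is smallest exactly when $\mathcal X\sim A\Z_p$ and $\Y\sim aA^{-t}\Z_p$ with $A\in GL_n(\R)$ and $a>0$. Here $\Z_p$ has density proportional to $e^{-|x|^p}$.
\end{thmA}

Using the $m$th-order Brunn--Minkowski theory of \cite{HLPRY}, Langharst replaced one of the two vectors by a matrix. We quote the case of Shannon entropy and of a norm. Related Santal\'o-type inequalities on $\M$ appear in \cite{LMR}.

\begin{thmB}[\cite{Lan}]
Let $p\ge1$ and let $\|\cdot\|$ be a norm on $\R^m$. Among independent $\X$ in $\M$ and $\Y$ in $\R^n$ with finite entropies and finite moments of order $p$, the ratio
\[
\E\|\X^t\Y\|^p\big/[N(\X)N(\Y)]^p
\]
is smallest when $\Y\sim\Z_p$ and the density of $\X$ is proportional to $\exp(-\int_{\mathbb S^{n-1}}\|A^t\xi\|^pd\xi)$.
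\end{thmB}

Theorem B says that $\X^t\Y$ cannot concentrate on a small symmetric convex body. Since the body is arbitrary, one is led to ask whether $\X^t\Y$ can concentrate on a small set of any kind. This asks for the third inequality on the list above, with the invariant pairing in place of the sum:
\begin{equation}\label{eq:epi}
N(\X^t\Y)\ \ge\ c_{n,m}\,N(\X)\,N(\Y).
\end{equation}
Throughout, $c_{n,m}$ is the largest constant for which \eqref{eq:epi} holds for all independent admissible $\X$ in $\M$ and $\Y$ in $\R^n$. The inequality is unchanged by the substitutions
\begin{equation}\label{eq:sym}
(\X,\Y)\mapsto(A\X B,\ aA^{-t}\Y),\qquad A\in GL_n(\R),\ B\in GL_m(\R),\ a>0.
\end{equation}

We call a random matrix \emph{invariant} if its law is unchanged by orthogonal matrices acting on either side. For a vector, this is spherical symmetry. We write $f^*$ for the symmetric decreasing rearrangement of $f$, and $\Y^*$ for a vector with density $f_\Y^*$. Factors in a product are always taken to be independent. Finally, let
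\[
\Pi_{n,m}=\Big\{A\in\M:\int_{\mathbb S^{n-1}}\log|A^t\xi|\,d\xi\le0\Big\}.
\]
This star body is the case $p=0$ of the polar projection bodies of the ball that occur in \cite{HLPRY,Lan}, for the Euclidean norm on $\R^m$.

\begin{theorem}\label{t:main}
Fix $n,m\in\mathbb N$.
\begin{enumerate}
\item For all independent admissible $\X$ and $\Y$ there is an admissible invariant matrix $\tX$ such that
\[
N(\tX)=N(\X)\quad\text{and}\quad N(\X^t\Y)\ge N(\tX^t\Y^*).
\]
\item If $m\ge n$, then $c_{n,m}=0$.
\item If $m=n-1$, then equality never holds in \eqref{eq:epi}, and
\[
c_{n,m}^{\,nm}=\Big(\frac{n^n}{m^m}\Big)^{1/2}\frac{(m\omega_m)^n}{(n\omega_n)^m\,nm\vol_{nm}(\Pi_{n,m})}.
\]
\item If $m\le n-2$, then $c_{n,m}>0$ and equality is attained in \eqref{eq:epi}. Every extremal pair is the image under \eqref{eq:sym} of an invariant extremal pair.
\end{enumerate}
\end{theorem}

For example, $c_{2,1}=1/(\pi\sqrt2)$. In the setting of Theorem A we also identify the extremal law, and the equality cases take the same form as there.

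\begin{theorem}\label{t:vector}
Let $n\ge3$. Up to dilation and equality in law, there is exactly one spherically symmetric random vector $\Z$ in $\R^n$ such that $\log|\Z|$ has a log-concave density and
\begin{equation}\label{eq:ground}
f_\Z(x)=\mathrm{const}\cdot\exp\big(n\,\E\log f_{\Z\cdot\Z'}(x\cdot\Z)\big)\quad\text{for a.e. }x,
\end{equation}
where $\Z'$ is an independent copy of $\Z$. This vector is admissible and is not Gaussian. All independent admissible vectors $\mathcal X,\Y$ in $\R^n$ satisfy
\[
\frac{N(\mathcal X\cdot\Y)}{N(\mathcal X)N(\Y)}\ \ge\ \frac{N(\Z\cdot\Z')}{N(\Z)^2}.
\]
Equality holds if and only if $\mathcal X\sim A\Z$ and $\Y\sim aA^{-t}\Z$ for some $A\in GL_n(\R)$ and $a>0$.
\end{theorem}

For $m\le n-2$ we have no closed formula for $c_{n,m}$, and we prove uniqueness of the invariant extremal pair only for $m=1$. Entropies of products have been studied in connection with sum-product phenomena, see e.g. \cite{GGK}. We know of no earlier sharp inequality of the form \eqref{eq:epi}.

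Theorems A and B rest on $L^p$ Santal\'o inequalities, in which the cost is convex and homogeneous. The cost relevant to entropy is $-\log f_{\X^t\Y}$, which need not be convex, homogeneous or even. We use the following substitute. A function $\psi\ge0$ \emph{vanishes at infinity} if $\{\psi>t\}$ has finite measure for all $t>0$. An expectation whose negative part diverges is taken to be $-\infty$.

\begin{theorem}\label{t:rearr}
Let $\psi:\R^m\to[0,\infty)$ be a Borel function vanishing at infinity, and let $\Y$ be a random vector in $\R^n$ with a density. Then
\[
\int_{\M}e^{\E\log\psi(A^t\Y)}\,dA\ \le\ \int_{\M}e^{\E\log\psi^*(A^t\Y^*)}\,dA .
\]
\end{theorem}

For $m=1$ and $\psi(t)=e^{-|t|^p}$, this is the inequality of Lutwak and Zhang \cite{LZ97} when $p\ge1$, in the form given in \cite{CFPP}. When $0<p<1$, it is that of Adamczak, Paouris, Pivovarov and Simanjuntak \cite{APPS}. We prove Theorem~\ref{t:rearr} by the sampling method of \cite{PP12,CFPP,APPS}, together with the Rogers--Brascamp--Lieb--Luttinger inequality. Wang and Madiman \cite{WM14} applied the latter to entropies of sums, and Haddad \cite{Had} gave a version of it on $\M$.

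Sampling loses the equality cases, and most of our work concerns the extremal pairs. For their classification, we show that rearranging $\Y$ leaves the law of a certain extremal product unchanged, and that it can only lower the second moments of both factors. Uniqueness adapts Rioul's proof of the entropy power inequality \cite{Rioul} to a non-Gaussian model, by means of Efron's monotonicity theorem \cite{Efron}.

Section~\ref{s:prelim} collects facts on entropy and rearrangement. The three theorems are proved in Section~\ref{s:proofs}. Section~\ref{s:other} estimates $c_{n,m}$ for large $n$ and returns to moments.

\section{Preliminaries}\label{s:prelim}
We use the basic properties of entropy, relative entropy $D$ and mutual information $I$ freely \cite{CT}. If $h(\mathcal X)$ is finite, $F(\mathcal X)$ is integrable and $\int e^F<\infty$, then
\begin{equation}\label{eq:gibbs}
h(\mathcal X)+\E F(\mathcal X)=\log\int e^F-D\Big(\mathcal X\,\Big\|\,\frac{e^F}{\int e^F}\Big)\le\log\int e^F .
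\end{equation}
For independent real variables, the Shannon--Stam inequality states that $e^{2h(U+V)}\ge e^{2h(U)}+e^{2h(V)}$. The letter $C$ denotes finite constants that may change from line to line.

\begin{lemma}\label{l:log}
If $\Y$ is admissible, then $\log|\Y|$ is integrable and
\[
\sup_{\Theta\in\mathbb S^{nm-1}}\E\big|\log|\Theta^t\Y|\big|<\infty .
\]
If $\X$ is also admissible, then so is $\X^t\Y$.
\end{lemma}

\begin{proof}
For a unit vector $e$, apply \eqref{eq:gibbs} to $F(y)=\frac12\min\{\log_-|e\cdot y|,k\}-|y|^2$ and let $k\to\infty$. This bounds $\E\log_-|e\cdot\Y|$ uniformly in $e$. If $e$ is the direction of the longest column of $\Theta$, then
\begin{equation}\label{eq:column}
m^{-1/2}|e\cdot y|\le|\Theta^ty|\le|y|,
\end{equation}
and the first two claims follow. The product has a density and a finite second moment. Subadditivity of entropy gives $h(\X^te)\ge h(\X)-C$ for all unit vectors $e$. Hence $h(\X^t\Y)\ge h(\X^t\Y\mid\Y)\ge h(\X)-C+m\E\log|\Y|$.
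\end{proof}

If $\Y$ is admissible, then $h(\Y^*)=h(\Y)$ and $\E|\Y^*|^2\le\E|\Y|^2$, with equality only if $\Y\sim\Y^*$. Both facts follow from the layer-cake formula \cite[Chapter 3]{LL}. Every density $g$ has a sequence of iterated Steiner symmetrals that converges to $g^*$ in $L^1$ \cite{Vol}. We need two forms of the Rogers--Brascamp--Lieb--Luttinger inequality \cite{Rog,BLL}. For the second, see \cite{Christ,PP12}.

\begin{thmC}
Let all the functions $f_j\ge0$ below vanish at infinity.
\begin{enumerate}
\item For $f_1,\dots,f_k$ on $\R^m$ and $y_1,\dots,y_k\in\R^n$,
\[
\int_{\M}\prod_jf_j(A^ty_j)\,dA\le\int_{\M}\prod_jf_j^*(A^ty_j)\,dA.
\]
\item For $f_1,\dots,f_k$ on $\R$ and an even log-concave function $F$ on $\R^k$,
\[
\int_{\R^k}F(s)\prod_jf_j(s_j)\,ds\le\int_{\R^k}F(s)\prod_jf_j^*(s_j)\,ds.
\]
\end{enumerate}
\end{thmC}

We also use the monotone change of variables on the line \cite{McC}. Suppose that $U$ has a density, $T$ is strictly increasing, and $T'(U)>0$ almost surely. Then $T(U)$ has a density, and
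\begin{equation}\label{eq:cov}
f_{T(U)}(T(U))\,T'(U)=f_U(U)\quad\text{almost surely}.
\end{equation}
This applies to the increasing map between any two laws with densities. The next lemma is a form of Efron's theorem \cite{Efron}.

\begin{lemma}\label{l:efron}
Let $U,V,W$ be independent real variables with log-concave densities, and let $S=U+V+W$. There are a variable $\xi$ independent of $S$ and functions $u,v,w$ of $(s,\xi)$, nondecreasing in $s$ and with sum $s$, such that $(u,v,w)(S,\xi)\sim(U,V,W)$.
\end{lemma}

\begin{proof}
Consider first two variables $P,Q$ with log-concave densities. Given $P+Q=s$, the density of $P$ is proportional to $f_P(x)f_Q(s-x)$. It increases with $s$ in the likelihood ratio order, so its $\xi$-quantile $p(s,\xi)$ is nondecreasing in $s$. So is $s-p(s,\xi)$, which is the $(1-\xi)$-quantile of $Q$. Apply this to $U+(V+W)$ and then to $V+W$, with two independent uniform variables as the coordinates of $\xi$.
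\end{proof}

\section{Proof of the main results}\label{s:proofs}
Write $\Phi_{\psi,\Y}(A)=\exp\E\log\psi(A^t\Y)$. Theorem~\ref{t:rearr} is the case $E=\R^m$, $\varepsilon=0$ of the next proposition. The additional weights will give the equality cases.

\begin{proposition}\label{p:weights}
Let $\psi$ and $\Y$ be as in Theorem~\ref{t:rearr}, and let $\varepsilon\ge0$. Let $E\subset\R^m$ have finite measure and let $E^*$ be the centered ball of the same measure, or else let $E=E^*=\R^m$. Then
\begin{align}
\int\chi_E(A^te_1)\,\Phi_{\psi,\Y}(A)\,dA&\le\int\chi_{E^*}(A^te_1)\,\Phi_{\psi^*,\Y}(A)\,dA,\label{eq:R1}\\
\int e^{-\varepsilon|A|^2}\Phi_{\psi^*,\Y}(A)\,dA&\le\int e^{-\varepsilon|A|^2}\Phi_{\psi^*,\Y^*}(A)\,dA.\label{eq:R2}
\end{align}
\end{proposition}

\begin{proof}
Let $\tau(t)=\min\{\max\{t,a\},b\}$ with $0<a<b$. It suffices to prove both inequalities with $\tau(\psi),\tau(\psi^*)$ in place of $\psi,\psi^*$, and with the weight $e^{-\varepsilon|A|^2}$, $\varepsilon>0$, present in each. Indeed, we may then let $a\downarrow0$ by dominated convergence, and $b\uparrow\infty$ and $\varepsilon\downarrow0$ by monotone convergence.

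Let $\Y_1,\dots,\Y_k$ be independent copies of $\Y$. As $k\to\infty$,
\[
\E\prod_{j=1}^k\tau(\psi(A^t\Y_j))^{1/k}=\Big(\E\,\tau(\psi(A^t\Y))^{1/k}\Big)^k\longrightarrow\Phi_{\tau(\psi),\Y}(A)
\]
boundedly. We may therefore replace each $\Phi$ by the corresponding expected product, with $k$ fixed.

The function $\tau(\psi)^{1/k}$ is a constant plus a nonnegative function vanishing at infinity. Also, $e^{-\varepsilon|A|^2}=\prod_ie^{-\varepsilon|A^te_i|^2}$. Fix the $\Y_j$, expand the product, and apply Theorem C(1) to each term. This proves \eqref{eq:R1}.

The function $\tau(\psi^*)^{1/k}$ is a mixture of indicators of centered balls, of radii in $(0,\infty]$. So for \eqref{eq:R2} we must show that $\E\Lambda(\Y_1,\dots,\Y_k)$ does not decrease when $\Y$ is rearranged, where
\[
\Lambda(y_1,\dots,y_k)=\int e^{-\varepsilon|A|^2}\prod_j\chi_{\{|A^ty_j|<r_j\}}\,dA .
\]
Fix a unit vector $e$. Write $y_j=y_j'+s_je$ with $y_j'\perp e$, and $A=A'+e\alpha^t$ with $A'^te=0$ and $\alpha\in\R^m$. Then $A^ty_j=A'^ty_j'+s_j\alpha$. For fixed $\alpha$ and $y_j'$, this is linear in $(A',s)$. By Pr\'ekopa's theorem, the integral over $A'$ is then an even log-concave function of $s$. Apply Theorem C(2), and integrate over $\alpha$ and the $y_j'$. We find that Steiner symmetrization of $f_\Y$ along $e$ does not decrease $\E\Lambda$. Since $\Lambda$ is bounded, we can pass to the $L^1$ limit $f_\Y^*$.
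\end{proof}

We work with the logarithmic form of \eqref{eq:epi}, namely
\[
\F(\X,\Y)=n\,h(\X^t\Y)-h(\X)-m\,h(\Y),\qquad\inf\F=nm\log c_{n,m}.
\]
For a density $\psi$ on $\R^m$, put $J(\psi,\Y)=\int\Phi_{\psi,\Y}^n\,dA$. When $0<J(\psi,\Y)<\infty$, let $\X_{\psi,\Y}$ have density $\Phi_{\psi,\Y}^n/J(\psi,\Y)$. Proposition~\ref{p:weights} applies to these integrands, because $\Phi_{\psi,\Y}^n=\Phi_{\psi^n,\Y}$.

\begin{lemma}\label{l:gibbs}
Let $\Y$ be admissible, let $\psi=\psi^*$ be the density of an admissible vector in $\R^m$, and suppose $J(\psi,\Y)>0$. Then $J(\psi,\Y)<\infty$, the matrix $\X'=\X_{\psi,\Y}$ is admissible, and
\[
\log J(\psi,\Y)=h(\X')-n\,h(\X'^t\Y)-n\,D(\X'^t\Y\,\|\,\psi).
\]
\end{lemma}

\begin{proof}
The function $q(s)=e^{ms}\psi(e^se_1)$ is at most $1/\omega_m$, and $\int(1+|s|+e^{2s})q(s)\,ds<\infty$. Write $A=e^u\Theta$ with $|\Theta|=1$, and put $L=\log|\Theta^t\Y|$. By Lemma~\ref{l:log}, $\E|L|\le C$. We have
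\[
\Phi_{\psi,\Y}^n(A)\,dA=\exp\big(n\E\log q(u+L)-nm\E L\big)\,du\,d\Theta .
\]
By Jensen's inequality, the density on the right is at most $C\E q(u+L)$. For the same reason, its product with $e^{2u}$ is at most $C\E[e^{2(u+L)}q(u+L)]$. Hence $J$ is finite, and $|\X'|^2$ and $\log|\X'|$ are integrable. Since $\psi(z)\le C|z|^{-m}$, it follows that $\E\log_+\psi(\X'^t\Y)<\infty$. Thus
\[
h(\X')=\log J(\psi,\Y)-n\E\log\psi(\X'^t\Y)>-\infty,
\]
which gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(1)]
Let $\psi$ be the density of $\X^t\Y$, and let $\tX=\X_{\psi^*,\Y^*}$. Using \eqref{eq:gibbs}, Proposition~\ref{p:weights} and Lemma~\ref{l:gibbs} in turn, we get
\begin{equation}\label{eq:chain}
\begin{split}
h(\X)-n\,h(\X^t\Y)&\le\log J(\psi,\Y)\le\log J(\psi^*,\Y)\\
&\le\log J(\psi^*,\Y^*)\le h(\tX)-n\,h(\tX^t\Y^*).
\end{split}
\end{equation}
The first three inequalities show that $J(\psi^*,\Y^*)>0$, so $\tX$ is well defined. It is invariant. Dilating $\tX$ does not change the last expression, so we may arrange that $h(\tX)=h(\X)$.
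\end{proof}

We now write invariant pairs in polar coordinates,
\[
\X=e^U\Sigma,\qquad\Y=e^V\theta,\qquad W=\log|\Sigma^t\theta|,\qquad S=U+V+W .
\]
Here $\Sigma\in\mathbb S^{nm-1}$, the vector $\theta$ is uniform on $\mathbb S^{n-1}$, and $(U,\Sigma)$, $V$, $\theta$ are independent. The vector $\X^t\Y$ is spherically symmetric with norm $e^S$. Taking entropies on spheres with respect to surface measure, we have
\begin{gather*}
h(\X)=h(U,\Sigma)+nm\E U,\qquad h(\Y)=h(V)+n\E V+\log(n\omega_n),\\
h(\X^t\Y)=h(S)+m\E S+\log(m\omega_m).
\end{gather*}
Therefore $\F=\G+n\log(m\omega_m)-m\log(n\omega_n)$, where
\begin{equation}\label{eq:G}
\G=n\,h(S)-h(U,\Sigma)-m\,h(V)+nm\,\E\ell(\Sigma),\qquad\ell(\Theta)=\E\log|\Theta^t\theta|.
\end{equation}
By \eqref{eq:column}, the function $\ell$ is continuous on $\mathbb S^{nm-1}$, and $\E[e^{|W|/2}\mid\Sigma]\le C$. Translating $U$ or $V$ does not change $\G$.

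Let $\cR$ be the class of triples $(U,\Sigma,V)$ that come from invariant pairs and for which $h(U,\Sigma)$, $h(V)$, $\E|U|$ and $\E|V|$ are finite. The admissible invariant pairs are the members of $\cR$ for which $e^{2U}$ and $e^{2V}$ are integrable.

Suppose $m<n$, and let $P$ be the orthogonal projection onto the column space of $\Sigma$. The variable $W_0=\log|P\theta|$ is independent of $(U,\Sigma,V,W-W_0)$, and
\begin{equation}\label{eq:W0}
f_{W_0}(w)=\mathrm{const}\cdot e^{mw}(1-e^{2w})^{(n-m-2)/2}\qquad(w<0).
\end{equation}
Conditioning on $\Sigma$ and $W-W_0$ gives
\begin{equation}\label{eq:cond}
h(S)\ge h(U+V+W_0\mid\Sigma).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}(2) and (3)]
By \eqref{eq:gibbs} and the polar formula for volume,
\[
h(\Sigma)-nm\E\ell(\Sigma)\le\log\big(nm\vol_{nm}(\Pi_{n,m})\big),
\]
with equality when $\Sigma$ has density proportional to $e^{-nm\ell}$. Choose this $\Sigma$. Independently of it, let $U$ and $V$ be Gaussian with variances $\sigma^2$ and $m\sigma^2$. Bounding $h(S)$ by means of the variance of $S$ gives, as $\sigma\to\infty$,
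\[
n\,h(S)-h(U)-m\,h(V)\le\frac{n-m-1}{2}\log(2\pi e\sigma^2)+\frac12\log\frac{n^n}{m^m}+o(1).
\]
This proves (2) and the upper bound in (3).

Now let $m=n-1$ and take any invariant pair. By \eqref{eq:cond}, the Shannon--Stam inequality and the weighted arithmetic-geometric mean inequality,
\[
n\,h(S)>n\,h(U+V\mid\Sigma)\ge h(U\mid\Sigma)+m\,h(V)+\frac12\log\frac{n^n}{m^m}.
\]
So \eqref{eq:epi} holds strictly, with the stated constant, for invariant pairs. By part (1), it holds strictly for all pairs.
\end{proof}

For the rest of this section we assume $m\le n-2$. Then \eqref{eq:W0} is at most $Ce^{-|w|}$. Since $W\le W-W_0\le0$, we obtain
\begin{equation}\label{eq:fW}
f_{W\mid\Sigma}(w)\le Ce^{-|w|/2},\qquad f_S\le C,
\end{equation}
with constants depending only on $n$ and $m$. Put $\G_*=\inf_\cR\G$, and let $\G_\varepsilon=\G+\varepsilon\E(|U|+|V|)$ for $0\le\varepsilon\le1$.

\begin{lemma}\label{l:compact}
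The number $\G_*$ is finite. An upper bound on $\G$ gives two-sided bounds on $h(S)$, $h(U,\Sigma)$ and $h(V)$. A sequence in $\cR$ along which $\G_1$ is bounded has a subsequence converging in law to a member of $\cR$, and each $\G_\varepsilon$ is lower semicontinuous along that subsequence.
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, $h(S)$ is at least each of $h(U\mid\Sigma)$, $h(V)$ and $h(W_0)$. Also $h(\Sigma)\le C$. So every term of
\[
\G=(n-m-1)h(S)+[h(S)-h(U,\Sigma)]+m[h(S)-h(V)]+nm\E\ell(\Sigma)
\]
is bounded below. This gives the first two claims.

A bound on $\G_1$ now bounds the first moments. Pass to a subsequence along which $(U,\Sigma)$, $V$ and $S-W_0$ converge in law. The entropies $h(U,\Sigma)$ and $h(V)$ are upper semicontinuous. To see this, express them through the relative entropy with respect to a density proportional to $e^{-\sqrt{|u|}}$, and use uniform integrability. The densities $f_S$ are convolutions with $f_{W_0}$, so they converge in $L^1$, necessarily to the density of $S$ for the limit triple. Fatou's lemma, applied to $f_S\log(C/f_S)\ge0$, shows that $h(S)$ is lower semicontinuous. The remaining terms of $\G_\varepsilon$ are lower semicontinuous as well.
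\end{proof}

In particular, $\G_\varepsilon$ has a minimizer on $\cR$ whenever $\varepsilon>0$.

\begin{lemma}\label{l:EL}
There is $K=K(n,m)$ such that, for $0\le\varepsilon\le1$, every minimizer of $\G_\varepsilon$ on $\cR$ satisfies almost everywhere
\begin{equation}\label{eq:EL}
\begin{split}
f_{U,\Sigma}(u,\Theta)&\le K\exp\big(n\E\log f_S(u+V+\log|\Theta^t\theta|)\big),\\
f_V(v)&\le K\exp\big(\tfrac nm\E\log f_S(U+v+W)\big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $F(v)=\frac nm\E\log f_S(U+v+W)-\frac\varepsilon m|v|$. Then $F(V)$ is integrable. By \eqref{eq:fW} and Jensen's inequality, $e^{F(v)}\le C\E f_S(U+v+W)$. Hence a variable $V'$ with density proportional to $e^F$ gives a triple $(U,\Sigma,V')\in\cR$. Its sum $S'$ satisfies $h(S')\le-\E\log f_S(S')$. Together with \eqref{eq:gibbs}, this gives
\[
\G_\varepsilon(U,\Sigma,V')\le\G_\varepsilon(U,\Sigma,V)-m\,D(V\|V').
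\]
So $f_V=K'e^F$. Here $\log K'=\frac nmh(S)-h(V)+\frac\varepsilon m\E|V|$, which is bounded by Lemma~\ref{l:compact}, since $\min\G_\varepsilon\le\min\G_1$. The same argument applies to $(U,\Sigma)$, with the exponent
\[
n\E\log f_S(u+V+\log|\Theta^t\theta|)-nm\ell(\Theta)-\varepsilon|u|.
\]
This exponent is invariant, and $\ell$ is bounded.
\end{proof}

The next lemma shows that a minimizing sequence cannot spread over distant scales.

\begin{lemma}\label{l:tight}
For every $\delta>0$ there are $\gamma>0$ and $t\ge2$ with the following property. If a triple in $\cR$ has $\G\le\G_*+\gamma$, then after translating $U$ and $V$ we have $\Pb(|U|>t)\le\delta$ and $\Pb(|V|>t)\le\delta$.
\end{lemma}

\begin{proof}
Assume $\gamma\le1$. Let $\Gamma,\Gamma'$ be independent standard Gaussians, independent of everything else. For $r\ge1$, put
\[
L=(L_1,L_2)=(U+r\Gamma,\ V+r\Gamma'),\qquad M(r)=\max\{I(U;L_1),I(V;L_2)\}.
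\]
Thus $M(r)=\max\{h(L_1),h(L_2)\}-h(r\Gamma)$. The conditional law of the triple given $L$ almost surely lies in $\cR$. Averaging the inequality $\G\ge\G_*$ over these conditional laws gives
\[
n\,I(S;L)\le I(U;L_1)+m\,I(V;L_2)+\gamma\le(m+1)M(r)+\gamma .
\]
On the other hand, $L_1+L_2-S$ has variance at most $2r^2+C$. Hence
\[
I(S;L)\ge I(S;L_1+L_2)\ge h(L_1+L_2)-h(L_1+L_2-S)\ge M(\sqrt2\,r)-Cr^{-2}.
\]
Therefore
\begin{equation}\label{eq:rec}
M(\sqrt2\,r)\le\tfrac{m+1}{n}M(r)+\tfrac\gamma n+Cr^{-2}.
\end{equation}

We next bound $M(1)$. With $T=U+W$, we have
\begin{align*}
h(U+\Gamma)&=I(U+\Gamma;T)+h(\Gamma-W\mid T)\le I(U,\Sigma;T)+C\\
&=h(T)-h(W\mid\Sigma)+C\le h(S)-h(W_0)+C .
\end{align*}
The same bound holds for $V$, by taking $T=V+W_0$. So $M(1)\le C$ by Lemma~\ref{l:compact}. Since $m+1<n$, iterating \eqref{eq:rec} gives $M(2^{j/2})\le\gamma+o(1)$ as $j\to\infty$, uniformly over the triples considered.

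Finally, $\Pb(|U-L_1|>r^2)\le r^{-2}$. Let $U'$ be a copy of $U$ independent of $L_1$. By Pinsker's inequality, $\Pb(|U'-L_1|>r^2)\le r^{-2}+\sqrt{M(r)/2}$. The same bound then holds with $L_1$ replaced by a suitable constant, and likewise for $V$. Take $\gamma$ small, $r=2^{j/2}$ large, and $t=r^2$.
\end{proof}

We turn this concentration into decay. The continuity argument with truncated weights is a familiar one, see e.g. \cite{EHL}.

\begin{lemma}\label{l:decay}
There is $\delta=\delta(n,m)>0$ with the following property. Suppose that a triple in $\cR$ satisfies \eqref{eq:EL}, and that $\Pb(|U|>t)\le\delta$ and $\Pb(|V|>t)\le\delta$ for some $t\ge2$. Then for every real $\lambda\le m$,
\begin{equation}\label{eq:decay}
f_S(s)\le Ce^{\lambda s},\qquad f_V(v)\le Ce^{n\lambda v/m},\qquad f_{U,\Sigma}(u,\Theta)\le Ce^{n\lambda u},
\end{equation}
where $C$ depends only on $n,m,t,\lambda$. In particular, the densities of $\X$, $\Y$ and $\X^t\Y$ are bounded and decay faster than every power.
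\end{lemma}

\begin{proof}
For $T\ge0$, let $\beta(s)=\exp(\min\{|s|,T\}/t)$. This weight is even and submultiplicative, and it is at most $e^{|s|/2}$. Put $M=\max\{\E\beta(U),\E\beta(V)\}$ and $\kappa=n/m>1$. By \eqref{eq:fW} and the bound on $\E[e^{|W|/2}\mid\Sigma]$, both $\sup\beta f_S$ and $\int\beta f_S$ are at most $CM^2$. Moreover,
\[
\log\beta(v)\le\E\log\beta(U+v+W)+\log(CM).
\]
So \eqref{eq:EL} and Jensen's inequality give
\[
\beta(v)^\kappa f_V(v)\le CM^\kappa\,\E(\beta f_S)^\kappa(U+v+W).
\]
Integrating, we get $\|\beta(V)\|_\kappa\le CM^3$. In the same way, $\|\beta(U)\|_\kappa\le\|\beta(U)\|_n\le CM^3$. H\"older's inequality now yields
\[
M\le e+C_0\,\delta^{1-m/n}M^3,\qquad C_0=C_0(n,m).
\]
Choose $\delta$ with $64C_0\delta^{1-m/n}<1$. Then $M\ne4$. As $M$ is continuous in $T$ and equals $1$ at $T=0$, we have $M<4$ for all $T$. Hence $\E|U|$ and $\E|V|$ are bounded, and the first bound in \eqref{eq:decay} holds for $|\lambda|\le1/t$.

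For any $\lambda$, the first bound in \eqref{eq:decay} implies the other two, by \eqref{eq:EL}. Suppose that all three hold for $\lambda\in[-a,b]$, where $a,b>0$. Then $f_{U,\Sigma}(u,\Theta)\le F(u):=C\min\{e^{-nau},e^{nbu}\}$. Consequently $f_S\le C\,F*f_V*\bar f$, where $\bar f$ is the density of $W$ when $\Sigma$ is uniform. The density $\bar f$ is given by \eqref{eq:W0} with $nm$ in place of $n$, so $\bar f(w)\le Ce^{\lambda w}$ for every $\lambda\le m$. It follows that $f_S(s)\le Ce^{\lambda s}$ for all $\lambda\le m$ in $(-\kappa a,\kappa b)$. Any $\lambda\le m$ is reached in finitely many such steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(4)]
\emph{Existence.} Take minimizers of $\G_\varepsilon$ with $\varepsilon\downarrow0$. Along them $\G\to\G_*$. They satisfy \eqref{eq:EL}, which is preserved by translating $U$ and $V$. By Lemmas~\ref{l:tight} and~\ref{l:decay}, suitable translates satisfy \eqref{eq:decay} uniformly. Lemma~\ref{l:compact} then gives a limit with $\G=\G_*$. The limit inherits the bounds on the densities, so it is admissible. By part (1), it minimizes $\F$. In particular $c_{n,m}>0$. It also follows that every invariant extremal pair minimizes $\G$ on $\cR$, so Lemmas~\ref{l:EL} and~\ref{l:decay} apply to it.

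Now let $(\X,\Y)$ be any extremal pair. By \eqref{eq:sym}, we may assume that $\E\Y\Y^t$ is the identity. Let $\psi$ be the density of $\X^t\Y$, and put
\[
\X'=\X_{\psi^*,\Y},\qquad\tX=\X_{\psi^*,\Y^*}.
\]
Equality holds throughout \eqref{eq:chain}. Hence $\X\sim\X_{\psi,\Y}$, the three values of $J$ coincide, and $(\tX,\Y^*)$ is extremal. By Lemma~\ref{l:gibbs} and extremality, both $\X'^t\Y$ and $\tX^t\Y^*$ have density $\psi^*$.

\emph{Step 1: $\Y\sim\Y^*$.} Dividing \eqref{eq:R2} by the common value of $J$ gives $\E e^{-\varepsilon|\X'|^2}\le\E e^{-\varepsilon|\tX|^2}$. Differentiating at $\varepsilon=0$, we get $\E|\X'|^2\ge\E|\tX|^2$. Therefore
\[
n\E|\X'^t\Y|^2=\E|\X'|^2\,\E|\Y|^2\ge\E|\tX|^2\,\E|\Y^*|^2=n\E|\tX^t\Y^*|^2 .
\]
The two ends are equal, because the two products have the same law. So $\E|\Y|^2=\E|\Y^*|^2$, and $\Y\sim\Y^*$.

\emph{Step 2: the level sets of $\psi$ are dilates of each other.} By Step 1, the law of $\X\sim\X_{\psi,\Y}$ is unchanged by orthogonal matrices acting on the left. Hence $\X^t\Y\sim|\Y|\,\X^te_1$, and similarly for $\tX$. Let $H(v)$ be the probability that $\tX^te_1$ lies in the centered ball of volume $v$. Dividing \eqref{eq:R1} by $J$ gives
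\begin{equation}\label{eq:H}
\Pb(\X^te_1\in E)\le H(\vol_m(E))
\end{equation}
for every $E$ of finite measure. The same holds for $\tX$, by \eqref{eq:R1} with $\psi^*$ in place of $\psi$. So $H(v)$ is the largest probability that $\tX^te_1$ gives to a set of volume $v$, and $H$ is concave.

The density of $|\Y|$ is positive exactly on an interval $(0,r_0)$, where $r_0\le\infty$. Let $E=\{\psi>c\}$, with $c>0$, have positive measure. Then
\[
\Pb(\X^t\Y\in E)=\int_{E^*}\psi^*=\Pb(\tX^t\Y\in E^*)=\E H\big(\vol_m(E)/|\Y|^m\big).
\]
So $E/r$ gives equality in \eqref{eq:H} for almost every $r<r_0$. By continuity, it does so for every finite $r\le r_0$.

Let $E'$ be a second such level set. Choose $v>0$ such that $H$ is not affine near $v$ and $r_0^mv\ge\max\{\vol_m(E),\vol_m(E')\}$. If $H<1$ everywhere, there are arbitrarily large points near which $H$ is not affine. Otherwise the least $v$ with $H(v)=1$ works, since the support of $\psi^*$ then has volume $r_0^mv$. Let $F,F'$ be the dilates of $E,E'$ of volume $v$, and let $d=\vol_m(F\setminus F')$. Applying \eqref{eq:H} to $F\cup F'$ and $F\cap F'$ gives
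\[
2H(v)\le H(v+d)+H(v-d).
\]
By the choice of $v$, this forces $d=0$.

\emph{Step 3: the level sets are ellipsoids.} Let $k(|z|)$ be the density of the first $m$ coordinates of $\Y$. The density of $\Y$ is bounded and symmetric decreasing, so
\[
k(r)=\int(t^2-r^2)_+^{(n-m)/2}\,d\mu(t)
\]
for a finite measure $\mu$ with $\int t^nd\mu<\infty$. Since $n-m\ge2$, we get $k(0)-k(r)\le Cr^2$. Thus $k_p=\int_0^\infty(k(0)-k(r))r^{-1-p}dr$ is finite and positive for $0<p<2$.

Put $G=\X^t\X$. Conditioning on $\X$, we may take
\[
\psi(z)=\E\big[(\det G)^{-1/2}k(|G^{-1/2}z|)\big].
\]
The same formula with $\widetilde G=\tX^t\tX$ gives $\psi^*$. The function $\psi$ is lower semicontinuous and nonincreasing along rays, so $\psi(0)=\|\psi\|_\infty=\psi^*(0)<\infty$. By Step 2, there is a $1$-homogeneous function $\varrho$, positive and finite almost everywhere, such that $\psi(z)=\psi^*(\varrho(z)e_m)$ almost everywhere. Integrate $\psi(0)-\psi(rz)$ against $r^{-1-p}dr$ and divide by $k_p$. For almost every $z$, this gives
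\begin{equation}\label{eq:mellin}
\E\big[(\det G)^{-1/2}|G^{-1/2}z|^p\big]=\varrho(z)^p\,\E\big[(\det\widetilde G)^{-1/2}|\widetilde G^{-1/2}e_m|^p\big].
\end{equation}

We check that the last expectation is finite. Its integrand equals $(d_1\cdots d_m)^{-1}d_m^{-p}$, where $d_j$ is the distance from the $j$th column of $\tX$ to the span of the earlier ones. For a standard Gaussian matrix, the $d_j$ are independent $\chi$ variables with $n-j+1$ degrees of freedom. The expectation is then finite, because $p<n-m$. The integrand is homogeneous of degree $-(m+p)>-nm$. It is therefore also integrable against the bounded, rapidly decaying density of $\tX$.

So \eqref{eq:mellin} reads $\varrho(z)^p=\int|Bz|^pd\nu_p(B)$, for a measure $\nu_p$ on the $m\times m$ matrices of norm one. Let $p\uparrow2$ along a sequence. Evaluating at a basis of points $z$ for which all these identities hold shows that the masses of the $\nu_p$ are bounded. Passing to a weak limit, we see that $\varrho^2$ is almost everywhere a quadratic form. Hence $\psi=\psi^*\circ B_0$ for some matrix $B_0$, which is invertible because $\psi$ is integrable. Since $\X\sim\X_{\psi,\Y}$, we conclude that $\X B_0^t\sim\tX$.
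\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:vector}]
Here $m=1$, so $\Sigma$ is uniform and independent of $U$. Up to an additive constant, $\G=n\,h(U+V+W)-h(U)-h(V)$. By \eqref{eq:W0}, the density of $W=W_0$ is log-concave, and $e^{-w}f_W(w)$ is nonincreasing.

We first minimize $\G$ over log-concave $U,V$ with mean zero. The variance of a log-concave variable is bounded in terms of its entropy, and log-concavity survives weak limits. So Lemma~\ref{l:compact} provides a minimizer in this class. Its density $f_S$ is log-concave, and hence so are the competitors in the proof of Lemma~\ref{l:EL}. That proof gives
\begin{equation}\label{eq:EL1}
f_U(u)=K_1e^{n\E\log f_S(u+V+W)},\qquad f_V(v)=K_2e^{n\E\log f_S(U+v+W)}.
\end{equation}
We claim that \emph{every log-concave solution $(U,V)$ of \eqref{eq:EL1} minimizes $\G$ on $\cR$, and is the only minimizer up to translations.}

The density $f_S$ is continuous and log-concave. So $\rho=f_S'/f_S$ satisfies $\E|\rho(S)|<\infty$ and $\E\rho(S)=0$. Also $\rho\le1$, because $e^{-s}f_S(s)$ is nonincreasing. By \eqref{eq:EL1}, $e^{-nu}f_U(u)$ is nonincreasing too, so the support of $U$ is an interval $(-\infty,b)$ with $b\le\infty$. On it, Tonelli's theorem gives
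\[
f_U'(u)=n\,f_U(u)\,\E\rho(u+V+W)
\]
almost everywhere. Integrating, we find $f_U(b-)=n\E\rho(S)=0$. Hence, for every $\eta$ with $\eta'\in C_c(\R)$,
\[
\E\eta'(U)=-n\,\E[\eta(U)\rho(S)].
\]

Realize $(U,V,W)$ as $(u,v,w)(S,\xi)$ by Lemma~\ref{l:efron}. The three functions are $1$-Lipschitz in $s$. Their derivatives $\dot u,\dot v,\dot w$ are nonnegative and have sum $1$. Integration by parts in $s$ gives $\E[\eta'(U)\dot u]=-\E[\eta(U)\rho(S)]$. Comparing with the last display, and arguing in the same way for $V$, we obtain
\begin{equation}\label{eq:weights}
\E[\dot u\mid U]=\E[\dot v\mid V]=\frac1n .
\end{equation}

Any competitor in $\cR$ can be written as $U_1=T_1(U)$, $V_1=T_2(V)$ with $T_1,T_2$ strictly increasing. By \eqref{eq:cov}, $\log T_1'(U)$ is integrable with mean $h(U_1)-h(U)$, and similarly for $T_2$. Given $\xi$, the sum $S_1=U_1+V_1+W$ is a strictly increasing function of $S$. So \eqref{eq:cov}, the concavity of the logarithm and \eqref{eq:weights} give
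\begin{align*}
h(S_1)\ge h(S_1\mid\xi)&=h(S)+\E\log\big(T_1'(U)\dot u+T_2'(V)\dot v+\dot w\big)\\
&\ge h(S)+\E\big[\dot u\log T_1'(U)+\dot v\log T_2'(V)\big]\\
&=h(S)+\tfrac1n\big(h(U_1)-h(U)+h(V_1)-h(V)\big).
\end{align*}
Thus $(U,V)$ is a minimizer.

If equality holds, then $S_1$ is independent of $\xi$. For almost every $\xi$, the map from $S$ to $S_1$ is then the increasing map $T$ between their laws. Hence $T_1(U)+T_2(V)+W=T(U+V+W)$ almost surely. The density of $W$ is positive on $(-\infty,0)$. So for almost every value $(x,y)$ of $(U,V)$,
\[
T(s)-s=T_1(x)-x+T_2(y)-y\quad\text{for a.e. }s<x+y.
\]
Any two of these half-lines overlap, so the right-hand side is constant. By independence, $T_1$ and $T_2$ are translations. This proves the claim.

The pair $(V,U)$ is also a minimizer, so we may assume $V\sim U$. Put $\Z=e^U\theta$. For such pairs, \eqref{eq:EL1} is exactly \eqref{eq:ground} in polar coordinates. The claim therefore gives the existence and uniqueness of $\Z$, and Lemma~\ref{l:decay} shows that $\Z$ is admissible. The inequality and its equality cases now follow from Theorem~\ref{t:main}(1) and (4).

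Suppose finally that $\Z$ were standard Gaussian. Conditioning on $|t|+1\le|\Z'|^2\le|t|+2$ gives $f_{\Z\cdot\Z'}(t)\ge e^{-C(1+|t|)}$. Then \eqref{eq:ground} gives $f_\Z(x)\ge e^{-C(1+|x|)}$, which is false.
\end{proof}

\section{Other related inequalities}\label{s:other}
For fixed $m$ and large $n$, Gaussian pairs are nearly extremal.

\begin{corollary}\label{c:asym}
We always have $c_{n,m}\le\sqrt{n/(2\pi e)}$. For fixed $m$, the ratio of the two sides tends to $1$ as $n\to\infty$.
\end{corollary}

\begin{proof}
If $\X$ and $\Y$ are standard Gaussian, then $N(\X)=N(\Y)=\sqrt{2\pi e}$. The covariance of $\X^t\Y$ is $n$ times the identity, so $N(\X^t\Y)\le\sqrt{2\pi en}$. This gives the upper bound.

For the lower bound, let $n\ge2m$. By Theorem~\ref{t:main}(1), we may take an invariant pair. Put $U'=\log|\X e_1|$. Invariance on the right gives $S\sim U'+V+W_0$, with independent summands. Hence
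\[
n\,h(S)\ge m\,h(U')+m\,h(V)+(n-2m)h(W_0).
\]
Also $h(\X)\le m\,h(\X e_1)$, and $\X e_1$ is spherically symmetric. Let $\theta'$ consist of the first $m$ coordinates of $\theta$. The polar formulas preceding \eqref{eq:G} now give
\[
c_{n,m}\ge N(\theta')\,e^{-2h(W_0)/n}\,(n\omega_n)^{-2/n}.
\]
The density of $\sqrt n\,\theta'$ is proportional to $(1-|z|^2/n)_+^{(n-m-2)/2}$. By dominated convergence, $\sqrt n\,N(\theta')\to\sqrt{2\pi e}$ and $h(W_0)$ stays bounded. By Stirling's formula, $n(n\omega_n)^{2/n}\to2\pi e$.
\end{proof}

An entropy bound controls all moments at once. The following estimate needs neither convexity nor symmetry, although we do not claim that its constant is sharp.

\begin{corollary}
Let $m<n$ and $p>0$, and let $L\subset\R^m$ be a star body with the origin in its interior and gauge $\|\cdot\|_L$. For independent admissible $\X,\Y$ and every $z\in\R^m$,
\[
\E\|\X^t\Y-z\|_L^p\ge\frac{m}{pe}\Big(\Gamma\big(1+\tfrac mp\big)\vol_m(L)\Big)^{-p/m}\big[c_{n,m}N(\X)N(\Y)\big]^p .
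\]
\end{corollary}

\begin{proof}
We may assume that the left-hand side is finite. Apply \eqref{eq:gibbs} to $\X^t\Y$ with $F=-t\|\cdot-z\|_L^p$, optimize over $t>0$, and use \eqref{eq:epi}.
\end{proof}

Two questions remain. The first is whether the invariant extremal pair is unique up to dilations when $2\le m\le n-2$. The second is whether Theorem~\ref{t:main}(1) has an analogue for $\X^t\mathfrak Y$ when both factors have at least two columns. In that case Theorem C(1) no longer applies.

\begin{thebibliography}{99}

\bibitem{APPS} R. Adamczak, G. Paouris, P. Pivovarov and P. Simanjuntak, From intersection bodies to dual centroid bodies: a stochastic approach to isoperimetry. \emph{J. Eur. Math. Soc.} (2025), arXiv:2211.16263.

\bibitem{BLL} H. J. Brascamp, E. H. Lieb and J. M. Luttinger, A general rearrangement inequality for multiple integrals. \emph{J. Funct. Anal.} 17 (1974), 227--237.

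\bibitem{Christ} M. Christ, Estimates for the $k$-plane transform. \emph{Indiana Univ. Math. J.} 33 (1984), 891--910.

\bibitem{CFPP} D. Cordero-Erausquin, M. Fradelizi, G. Paouris and P. Pivovarov, Volume of the polar of random sets and shadow systems. \emph{Math. Ann.} 362 (2015), 1305--1325.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{Efron} B. Efron, Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36 (1965), 272--279.

\bibitem{EHL} M. B. Erdo\u{g}an, D. Hundertmark and Y.-R. Lee, Exponential decay of dispersion managed solitons for vanishing average dispersion. \emph{Math. Res. Lett.} 18 (2011), 11--24.

\bibitem{GGK} L. Gavalakis, M. K. Goh and I. Kontoyiannis, Entropy lower bounds and sum-product phenomena. arXiv:2604.20233.

\bibitem{Had} J. Haddad, A Rogers--Brascamp--Lieb--Luttinger inequality in the space of matrices. arXiv preprint, 2023.

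\bibitem{HLPRY} J. Haddad, D. Langharst, E. Putterman, M. Roysdon and D. Ye, Higher-order $L^p$ isoperimetric and Sobolev inequalities. \emph{J. Funct. Anal.} 288 (2025).

\bibitem{Lan} D. Langharst, On moment-entropy inequalities in the space of matrices. arXiv preprint, March 2025.

\bibitem{LMR} D. Langharst, A. Malliaris and M. Roysdon, On cost-induced Santal\'o-type inequalities in Polish measure spaces. arXiv:2609.01460.

\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.

\bibitem{LLYZ12} E. Lutwak, S. Lv, D. Yang and G. Zhang, Extensions of Fisher information and Stam's inequality. \emph{IEEE Trans. Inform. Theory} 58 (2012), 1319--1327.

\bibitem{LYZ04} E. Lutwak, D. Yang and G. Zhang, Moment-entropy inequalities. \emph{Ann. Probab.} 32 (2004), 757--774.

\bibitem{LZ97} E. Lutwak and G. Zhang, Blaschke--Santal\'o inequalities. \emph{J. Differential Geom.} 47 (1997), 1--16.

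\bibitem{McC} R. J. McCann, A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997), 153--179.

\bibitem{Ng19} V. H. Nguyen, A simple proof of the moment-entropy inequalities. \emph{Adv. in Appl. Math.} 108 (2019), 31--44.

\bibitem{PP12} G. Paouris and P. Pivovarov, A probabilistic take on isoperimetric-type inequalities. \emph{Adv. Math.} 230 (2012), 1402--1422.

\bibitem{Rioul} O. Rioul, Yet another proof of the entropy power inequality. \emph{IEEE Trans. Inform. Theory} 63 (2017), 3595--3599.

\bibitem{Rog} C. A. Rogers, A single integral inequality. \emph{J. London Math. Soc.} 32 (1957), 102--108.

\bibitem{Stam} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2 (1959), 101--112.

\bibitem{Vol} A. Vol\v{c}i\v{c}, Random Steiner symmetrizations of sets and functions. \emph{Calc. Var. Partial Differential Equations} 46 (2013), 555--569.

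\bibitem{WM14} L. Wang and M. Madiman, Beyond the entropy power inequality, via rearrangements. \emph{IEEE Trans. Inform. Theory} 60 (2014), 5116--5137.

\end{thebibliography}
\end{document}
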